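# Randomized Arm Elimination and the Complexity of General Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $K$ arms whose means belong to a known but arbitrary set of models. We give a phased algorithm that measures a random sample of the potentially optimal arms. Its regret is $\tilde O(\mathfrak s\sqrt{n\log K})$, where the star number $\mathfrak s$ is the size of the largest unstructured problem hidden in the structure. The bound involves neither the cardinality nor the covering numbers of the model set, and it needs no convexity. As a function of $\mathfrak s$, $n$ and $K$, it is tight up to powers of $\log n$. It follows that the algorithm is polynomially optimal on every structure in the following sense: if regret $\sqrt{Dn}$ is achievable on all restrictions of the structure, by any strategies, then the algorithm achieves $\tilde O(D\sqrt{n\log K})$. We also characterize, up to a polynomial, the sample complexity of every model class in the worst case over arm sets. Structured UCB, round-robin elimination and Thompson sampling can all be exponentially worse.

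## 1 Introduction

In a stochastic multi-armed bandit, a learner pulls one of $K$ arms in each of $n$ rounds and tries to earn nearly as much as the best arm. When the arms are unrelated, confidence intervals lead to near-optimal strategies (Lai and Robbins, 1985; Auer et al., 2002), but every arm has to be tried. A known *structure*, that is, a set $\Theta$ of possible models, can remove this cost. Linear and Lipschitz bandits are the standard examples (see Lattimore and Szepesvári, 2020; Kleinberg et al., 2008).

For general structures, the optimal regret as $n\to\infty$ is well understood (Graves and Lai, 1997; Combes et al., 2017), and there are algorithms that approach it with finite-time guarantees (Degenne et al., 2020; Jun and Zhang, 2020; Wagenmaker and Foster, 2023). Simpler strategies keep a confidence set of models and pull only arms that are optimal for one of them. Structured UCB (SUCB) chooses the most optimistic such arm (Azar et al., 2013; Lattimore and Munos, 2014). Tirinzoni et al. (2020) showed that it can be better to pull all of them, since the samples of one arm may eliminate another. They proved their algorithm, Structured Arm Elimination (SAE), optimal on special structures only, and asked how to design confidence-based strategies that are optimal for general ones.

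A parallel literature seeks a finite-time complexity measure for an arbitrary structure. Upper bounds based on the haystack dimension (Amin et al., 2011), the eluder dimension (Russo and Van Roy, 2013) or the decision-estimation coefficient (Foster et al., 2021) pay for $\log|\Theta|$ or for a log-covering number. That factor is absent from the known lower bounds and can be of order $K$. It can be avoided by passing to the convex hull of $\Theta$, which gives a polynomial characterization for convex classes (Foster et al., 2021; Chen et al., 2024). For arbitrary classes, the characterization of Hanneke and Wang (2024) has an exponential gap, and Brukhim et al. (2025) show that no combinatorial dimension characterizes learnability on a fixed arm set. The closest results to ours use the star number of active learning (Hanneke and Yang, 2015). Foster et al. (2020) introduced real-valued versions of it and proved upper and lower bounds for contextual bandits, and Foster et al. (2021) used it to bound the decision-estimation coefficient. These upper bounds also pay for the size of the class.

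The benchmark needs some care. One can append to any problem a few poor arms whose means spell out the best arm (Amin et al., 2011). Hence no strategy confined to potentially optimal arms competes with all strategies on every individual structure. We consider guarantees that remain valid when models, and arms that are no longer optimal in any model, are deleted. The usual bounds for unstructured, linear and Lipschitz bandits are of this kind.

Our contributions are the following. **1)** We propose a randomized version of SAE. On any structure, its regret is polynomial in a star number and logarithmic in $K$, with no dependence on the size of $\Theta$. **2)** We prove that this bound is tight, and that the algorithm is optimal up to a square and logarithmic factors for the benchmark above. **3)** We remove the dependence on $K$. This gives a polynomially tight combinatorial characterization of the sample complexity of any model class in the worst case over arm sets. **4)** We show that SUCB, SAE and Thompson sampling do not have these properties.

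## 2 Preliminaries

Let $\mathcal A$ be a set of $K$ arms. A model $\theta$ assigns a mean $\mu_i(\theta)\in[0,1]$ to each arm. We write $\mu^*(\theta)=\max_i\mu_i(\theta)$ and $\Delta_i(\theta)=\mu^*(\theta)-\mu_i(\theta)$. A structure is any set $\Theta$ of models, and $\mathcal A^*(\Theta)$ is the set of arms that are optimal in at least one of them. The learner knows $\Theta$ and the horizon $n$, but not the true model $\theta^*\in\Theta$. Its regret is
$$R_n(\theta^*)=\mathbb E\sum_{t=1}^n\Delta_{I_t}(\theta^*),$$
where $I_t$ is the arm pulled in round $t$. An omitted model argument means $\theta^*$, and $\Delta_{\min}$ is the smallest positive gap.

Upper bounds assume $n\ge3$ and hold for i.i.d. rewards with 1-sub-Gaussian noise. Lower bounds and minimax quantities refer to Gaussian rewards of unit variance. The letter $c$ denotes universal constants.

A strategy is *proper* if, given $\Theta$, it pulls only arms in $\mathcal A^*(\Theta)$. A *restriction* of $\Theta$ is a pair $\Theta'\subseteq\Theta$, $\mathcal A'\subseteq\mathcal A$ such that $\mathcal A'$ contains an optimal arm of every model in $\Theta'$. Our benchmark is
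$$H_n(\Theta)=\sup_{(\Theta',\mathcal A')}\ \inf_{\pi}\ \sup_{\theta\in\Theta'}R^\pi_n(\theta),$$
where $\pi$ ranges over all strategies that know the restriction and pull arms in $\mathcal A'$. When optimal arms are unique, $H_n(\Theta)$ is exactly the best bound that proper strategies can guarantee for all inputs $\Theta'\subseteq\Theta$.

**Stars.** A star is a set of arms, each of which can become optimal while the others barely move.

**Definition 1.** Let $\Gamma\in(0,1]$ and $\rho\in(0,1/4]$. A *$(\Gamma,\rho)$-star* of size $m$ centred at $\theta\in\Theta$ consists of arms $i_1,\dots,i_m$, models $\theta_1,\dots,\theta_m\in\Theta$ and a level $u\in[0,1]$ such that, for every $k$:

- **(S1)** arm $i_k$ is optimal in $\theta_k$;
- **(S2)** $\mu_{i_k}(\theta_k)\in[u-\Gamma/2,\,u]$ and $\mu_{i_k}(\theta)\in[u-2\Gamma,\,u-\Gamma]$;
- **(S3)** $|\mu_{i_l}(\theta_k)-\mu_{i_l}(\theta)|\le\rho\Gamma$ for all $l\ne k$.

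Conditions (S2) and (S3) imply
$$\mu_{i_k}(\theta_k)-\mu_{i_l}(\theta_k)\ge\Gamma/4\qquad(l\neq k),\tag{1}$$
so the arms of a star are distinct.

Let $s(\theta,\gamma,\rho)$ be the largest size of a $(\Gamma,\rho)$-star centred at $\theta$ with $\Gamma\ge\gamma$, or $0$ if there is none. The *star number* $\mathfrak s_\gamma$ is the largest $m$ for which $\Theta$ has a $(\Gamma,\frac1{4\sqrt m})$-star of size $m$ with $\Gamma\ge\gamma$, or $1$ if there is none. We set $\mathfrak s=\max_{\gamma>0}\mathfrak s_\gamma$.

Our instance-dependent bound uses
$$W_\gamma(\theta)=\inf_{0<\rho\le1/4}\frac{1+s(\theta,\gamma,\rho)}{\rho^2}.$$
Any subfamily of a star is a star. The choices $\rho=1/(4\sqrt{\mathfrak s_\gamma+1})$ and $\rho=1/4$ therefore give
$$W_\gamma(\theta)\le\min\{64\,\mathfrak s_\gamma^2,\ 16(K+1)\}.\tag{2}$$

## 3 Randomized Structured Arm Elimination

The algorithm, RSAE, maintains a confidence set $\tilde\Theta$ and an interval $[u-w,u]$ for $\mu^*$. Each phase shrinks the interval, either by finding a good arm or by excluding the top eighth of the interval.

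The parameters are a final width $w_{\min}$, a slack $\eta$, a distribution $p$ on the arms and a number $N$. Throughout this section,
$$w_{\min}=n^{-1/2},\qquad\eta=0,\qquad p\text{ is uniform},\qquad N=K.$$
The *active set* is
$$B=\{i:\ \exists\,\theta\in\tilde\Theta\text{ with }\Delta_i(\theta)\le\eta\text{ and }u-w/8\le\mu^*(\theta)\le u\}.$$

To *measure arm $i$ with precision $r$*, pull it repeatedly, ignoring all earlier samples. After $T$ pulls, let $\hat\mu$ be their average and let $b=\sqrt{\beta/T}$, where $\beta=6\log n$. Stop as soon as
$$b\le r\max\{w,\ u-\hat\mu\}.$$
Then keep in $\tilde\Theta$ only the models with $|\mu_i(\theta)-\hat\mu|<b$.

> **Algorithm 1: RSAE** (halts after $n$ pulls)
>
> 1. Set $\tilde\Theta\leftarrow\Theta$, $u\leftarrow1$, $w\leftarrow1$, and pick any $\hat\imath\in\mathcal A^*(\Theta)$.
> 2. While $w>w_{\min}$, run a **phase**:
>    1. Compute the active set $B$ and set $\tau\leftarrow1$.
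>    2. While $p(B)\ge1/N$ and the phase has not succeeded, run a **trial**:
>       - Draw $J_1,\dots,J_\tau$ independently from $p(\cdot\mid B)$.
>       - For $k=1,\dots,\tau$, measure $J_k$ with precision $\frac1{20}\sqrt{k/\tau}$.
>       - If one of these measurements ended with $\hat\mu-b\ge u-7w/8$, set $\hat\imath$ to its arm and declare success.
>       - Compute the new active set $B'$. Set $\tau\leftarrow1$ if $p(B')\le p(B)/2$, and $\tau\leftarrow2\tau$ otherwise. Set $B\leftarrow B'$.
>    3. If the phase did not succeed, set $u\leftarrow u-w/8$.
>    4. Set $w\leftarrow7w/8$.
> 3. Pull $\hat\imath$ in all remaining rounds.

With these parameters RSAE is proper. Like SAE, it uses only per-arm confidence intervals, and it accesses $\Theta$ only to compute the active set. It does not need to know any star number.

### 3.1 Examples

Two features matter: the arms are drawn at random, and each drawn arm is pulled many times. The first example shows the need for randomization. It adapts the threshold class that separates the star number from the eluder dimension (Li et al., 2022).

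**Proposition 1.** *For every $K\geq2$ there is a structure with $\mathfrak s\le4$ and a model in it for which the following hold for all $n<K$. The regret of SAE is at least $3(n-1)/4$. SUCB loses $3/4$ in every round, unless its confidence set becomes empty.*

Thompson sampling also draws potentially optimal arms at random, but it may never repeat one. The second example exploits this.

**Proposition 2.** *For every $K\ge16$ there is a structure with $\mathfrak s\le\lceil\log_2K\rceil^2$ and a prior on it such that Thompson sampling with the correct prior has Bayesian regret at least $n/4$ for all $n\le\sqrt K/2$.*

Familiar failures of Thompson sampling come from informative arms that are known to be suboptimal (Russo and Van Roy, 2018). Here a proper strategy succeeds. By the next theorem, RSAE needs only $\operatorname{polylog}K$ rounds to reach any fixed average regret in both examples.

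### 3.2 Regret Analysis

**Theorem 1.** *For every structure $\Theta$, every $\theta^*\in\Theta$ and every $\gamma\in(0,1]$,*
$$R_n^{\mathrm{RSAE}}(\theta^*)\le n\gamma\,\mathbb 1\{\gamma>\Delta_{\min}\}+\frac{c\,W_\gamma(\theta^*)\log(eK)\log^5n}{\gamma}.$$
*In particular,*
$$R_n^{\mathrm{RSAE}}(\theta^*)\le c\min\left\{\mathfrak s\sqrt{n\log(eK)\log^5n},\ \ \frac{\mathfrak s^2\log(eK)\log^5n}{\Delta_{\min}}\right\}.$$

The proof, in Appendix A, counts surviving arms and never estimates the model. Draw $m+1$ active arms and consider those that would survive the measurement of the other $m$. At each scale they form a star around $\theta^*$, so there are few of them. By symmetry, a fresh active arm rarely survives $m$ random measurements. This symmetry argument is the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). Hanneke (2016) and Kane et al. (2017) used it in active learning.

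Noise and regret add two difficulties.

First, the right balance between the number of arms and their precision is unknown. The schedule $\sqrt{k/\tau}$ tries all balances at a logarithmic cost, in the spirit of Hyperband (Li et al., 2018).

Second, an active arm may have a large gap even in a late phase. We therefore measure each arm relative to its own distance from $u$, and apply the sampling lemma only to arms with gap at least $\gamma$. Their expected share of the active set decreases as $1/\tau$, which cancels the growth of the trials.

### 3.3 Discussion

The bound for SAE is a sum over all potentially optimal arms, whereas Theorem 1 contains no such sum. It also improves exponentially on bounds that pay for covering numbers or for the convex hull. The structure of Proposition 2 contains $2^{K-1}$ models that are pairwise $1/4$ apart in the supremum norm, and its convex hull contains an unstructured $K$-armed problem. Those bounds are thus vacuous for $n\ll K$.

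By (2), the regret is always $\tilde O(\sqrt{Kn})$. For 1-Lipschitz means on arms in $[0,1]^d$, the arms of a $(\Gamma,1/4)$-star are $\Gamma/8$-separated. Hence $W_\gamma=O_d(\gamma^{-d})$, and Theorem 1 gives the optimal rate $n^{(d+1)/(d+2)}$ up to logarithms.

## 4 Arbitrary Arm Sets

Now let $\Theta$ be a class of mean functions on a possibly infinite domain $\mathcal X$. The learner receives a finite arm set $\mathcal A\subseteq\mathcal X$ of any size and competes with the best arm in $\mathcal A$. Let $n^*(\varepsilon)$ be the least $n\ge1$ such that, for every finite $\mathcal A$, some strategy has regret at most $\varepsilon n$ on every model. These strategies need not be proper.

Two parameters govern this problem:

- $\bar{\mathfrak s}_\gamma$ is the supremum of $\mathfrak s_\gamma$ over finite arm sets. By (1), it is the star number with (S1) omitted.
- The *independence number* $\alpha_\gamma$ is the supremum of all $m$ for which there are arms $i_1,\dots,i_m$ and models $\theta_1,\dots,\theta_m$ with $\mu_{i_k}(\theta_k)>\mu_{i_l}(\theta_k)+\gamma$ whenever $l\ne k$.

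**Theorem 2.** *Let $\varepsilon\in(0,1]$. For every finite $\mathcal A\subseteq\mathcal X$ there are parameters with which RSAE has regret at most $\varepsilon n$ on every model, provided that*
$$\frac n{\log^5n}\ge\frac{c\ \bar{\mathfrak s}_{\varepsilon/2}^{\,2}\,\log(2e\,\alpha_{\varepsilon/32})}{\varepsilon^2}.$$

The proof, in Appendix B, replaces the uniform distribution by one that gives mass at least $1/(2\alpha_\eta)$ to the $\eta$-optimal arms of every model.

## 5 Lower Bounds and Optimality

The proofs for this section are in Appendix C. We first show that every star is a hard restriction.

**Theorem 3.** *Consider a $(\Gamma,\frac1{4\sqrt m})$-star of size $m\ge2$. Every strategy that pulls only its arms satisfies*
$$\max_{k\le m}R_n(\theta_k)\ge\min\left\{\frac{n\Gamma}{16},\ \frac m{272\,\Gamma}\right\}.$$
*The same quantity is therefore a lower bound on $H_n(\Theta)$.*

Together with Theorem 1, this yields an optimality statement that does not mention stars.

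**Corollary 1.** *Let $\Theta$ be any structure and let $D\ge1$. If $H_t(\Theta)\le\sqrt{Dt}$ for all $t\le n$, then on $\Theta$ and on each of its restrictions*
$$R_n^{\mathrm{RSAE}}\le c\,D\sqrt{n\log(eK)\log^5n}.$$

Both parameters of Theorem 2 are necessary for every class.

**Corollary 2.** *For every class $\Theta$ on any domain and every $\varepsilon\in(0,1/128]$,*
$$\bar{\mathfrak s}_{17\varepsilon}\le1+272\,\varepsilon\,n^*(\varepsilon)\qquad\text{and}\qquad\log\alpha_{4\varepsilon}\le1+n^*(\varepsilon)/6.$$
*Thus $\bar{\mathfrak s}+\log\alpha$ determines $n^*$, up to a polynomial in that sum and $1/\varepsilon$ and a constant change of scale. Moreover, on every finite arm set, RSAE attains regret $128\,\varepsilon n$ at a horizon*
$$n=\tilde O\big((n^*(\varepsilon)+1/\varepsilon)^3\big),$$
*where $\tilde O$ hides only logarithms of its argument.*

This is consistent with the impossibility result of Brukhim et al. (2025). Their proof adds an arm that reveals the answer, and the worst-case arm set can omit that arm.

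Theorems 1 and 3 leave a gap between $\sqrt{\mathfrak s}$ and $\mathfrak s$. Unstructured bandits attain the lower end. The next theorem shows that the upper end is also attained, including the factor $\sqrt{\log K}$.

**Theorem 4.** *Let $g\ge2$, $Z\ge g^8$ and $n\ge g^2\log Z$ be integers. There is a structure with $K=gZ$ arms and $\mathfrak s\le2g$ on which every strategy, proper or not, has worst-case regret at least*
$$\tfrac1{50}\,g\sqrt{n\log Z}=\Omega\big(\mathfrak s\sqrt{n\log K}\big).$$

## 6 Discussion

Per-arm confidence intervals and elimination suffice to exploit any structure, up to a polynomial, whenever the guarantee is required to survive restriction. The number of models plays no role. The only obstacles are a large star and the information needed to name a good arm.

This answers the question of Tirinzoni et al. (2020) in a finite-time minimax sense. It does not give the asymptotically optimal pull counts, and our analysis does not give bounded regret. The power of $\log n$ has not been optimized. Computing the active set may be intractable, as it may be for SAE.

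The square is unavoidable in general but not on every structure. Linear bandits in dimension $d$ have $\mathfrak s=O(d)$ and admit regret $\tilde O(\sqrt{dn\log K})$. Finding the structures on which the square can be removed is a natural next step.

## References

- Amin, K., Kearns, M., and Syed, U. (2011). Bandits, query learning, and the haystack dimension. *COLT*.
- Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*.
- Azar, M. G., Lazaric, A., and Brunskill, E. (2013). Sequential transfer in multi-armed bandit with finite set of models. *NeurIPS*.
- Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. (2025). On the hardness of bandit learning. *COLT*.
- Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A., and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*.
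- Combes, R., Magureanu, S., and Proutière, A. (2017). Minimal exploration in structured stochastic bandits. *NeurIPS*.
- Degenne, R., Shao, H., and Koolen, W. M. (2020). Structure adaptive algorithms for stochastic bandits. *ICML*.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Foster, D. J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. (2020). Instance-dependent complexity of contextual bandits and reinforcement learning. arXiv:2010.03104.
- Gärtner, B. and Welzl, E. (2001). A simple sampling lemma. *Discrete Comput. Geom.*
- Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Hanneke, S. (2016). Refined error bounds for several learning algorithms. *JMLR*.
- Hanneke, S. and Wang, K. (2024). A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.
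- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR*.
- Harutyunyan, A., Le, T.-N., Newman, A., and Thomassé, S. (2018). Domination and fractional domination in digraphs. *Electron. J. Combin.*
- Jun, K.-S. and Zhang, C. (2020). Crush optimism with pessimism. *NeurIPS*.
- Kane, D. M., Lovett, S., Moran, S., and Zhang, J. (2017). Active classification with comparison queries. *FOCS*.
- Kleinberg, R., Slivkins, A., and Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Lattimore, T. and Munos, R. (2014). Bounded regret for finite-armed structured bandits. *NeurIPS*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Li, G., Kamath, P., Foster, D. J., and Srebro, N. (2022). Understanding the eluder dimension. *NeurIPS*.
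- Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. (2018). Hyperband. *JMLR*.
- Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Russo, D. and Van Roy, B. (2018). Learning to optimize via information-directed sampling. *Oper. Res.*
- Tirinzoni, A., Lazaric, A., and Restelli, M. (2020). A novel confidence-based algorithm for structured bandits. *AISTATS*.
- Wagenmaker, A. and Foster, D. J. (2023). Instance-optimality in interactive decision making. *COLT*.

## A Proofs of Section 3

### A.1 Proof of Theorem 1

To cover Theorem 2 as well, we allow any parameters satisfying
$$w_{\min}\ge n^{-1/2},\qquad0\le\eta\le w_{\min}/8,\qquad p(\{i:\Delta_i(\theta)\le\eta\})\ge1/N\quad\text{for all }\theta\in\Theta.\tag{3}$$
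In this subsection, (S1) is read as $\Delta_{i_k}(\theta_k)\le\eta$, and $s$ and $W_\gamma$ are defined accordingly. This changes nothing when $\eta=0$.

Call a measurement of arm $i$ *valid* if $|\hat\mu-\mu_i|<b$ after each of its pulls. Let $E$ be the event that all measurements are valid. At most $n$ measurements begin, and each uses at most $n$ fresh samples. Hence
$$\mathbb P(E^c)\le2n^2e^{-\beta/2}=2/n.$$

**Lemma 1.** *As long as all measurements are valid, $\theta^*\in\tilde\Theta$ and*
$$0\le u-w\le\mu_{\hat\imath}\le\mu^*\le u\le1.$$

*Proof.* A valid measurement never deletes $\theta^*$, and the inequalities hold initially. If a phase succeeds, then $\mu_{\hat\imath}\ge u-7w/8$, which is the new lower endpoint.

If the phase does not succeed, it ends with $p(B)<1/N$. By (3), some $\eta$-optimal arm of $\theta^*$ is then inactive. Since $\theta^*\in\tilde\Theta$ and $\mu^*\le u$, this forces $\mu^*<u-w/8$, which is the new upper endpoint. The lower endpoint is unchanged. ∎

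Within a phase, put
$$d_i=u-\mu_i,\qquad\bar d_i=\max\{w,d_i\}.$$
Lemma 1 gives $\Delta_i\le d_i\le\bar d_i\le1$.

**Lemma 2.** *Suppose that a measurement of arm $i$ with precision $r\le1/20$ is valid, as are all earlier ones.*

1. *It uses at most $2\beta/(r\bar d_i)^2$ pulls.*
2. *If it is completed, it ends with $b\le\frac{20}{19}r\bar d_i$.*
3. *If it is completed and $d_i\le w/2$, it meets the condition for success.*

*Proof.* By validity, $\max\{w,u-\hat\mu\}$ is within $b$ of $\bar d_i$. So the measurement has stopped once $b\le r(\bar d_i-b)$, that is, once $T\ge\beta(1+r)^2/(r\bar d_i)^2$. Rounding up gives the first claim.

At stopping, $b\le r(\bar d_i+b)$, which gives the second claim.

If $d_i\le w/2$, then $b\le w/19$ at stopping. Thus $\hat\mu-b\ge u-w/2-2w/19\ge u-7w/8$. ∎

Fix $\gamma\in(0,1]$, and let
$$F=\{i:\Delta_i\ge\gamma\},\qquad L=2+\log_2n,\qquad W=W_\gamma(\theta^*).$$
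The next lemma is the main step.

**Lemma 3.** *Condition on the history before the draws of a trial with size $\tau$ and active set $B$, and suppose that all earlier measurements were valid. Let $U$ be the event that the trial is completed, its measurements are valid, and it does not succeed. Then*
$$\mathbb E\left[\mathbb 1_U\,\frac{p(B'\cap F)}{p(B)}\right]\le\frac{LW}{16\,\tau}.$$

*Proof.* Fix $\rho\in(0,1/4]$ and put $m=\lfloor16\rho^2\tau\rfloor$, so that $0\le m\le\tau$. Say that an arm $i$ *resists* a list of arms $(j_1,\dots,j_m)$ if:

- $i\in F$;
- $d_{j_k}>w/2$ for all $k$;
- some $\theta\in\Theta$ satisfies $\Delta_i(\theta)\le\eta$, $\ \mu_i(\theta)\in[u-w/4,u]$, and $|\mu_{j_k}(\theta)-\mu_{j_k}|\le\rho\bar d_{j_k}/2$ for all $k$.

Given $u$ and $w$, this relation is deterministic and does not depend on the order of the list.

*Step 1: on $U$, every $i\in B'\cap F$ resists $(J_1,\dots,J_m)$.* The second condition follows from part 3 of Lemma 2. For the third, take a model $\theta$ that makes $i$ active after the trial. Since $\eta\le w/8$, we have $\mu_i(\theta)\in[u-w/4,u]$. Each $J_k$ with $k\le m$ was measured with precision at most $\rho/5$, and both $\theta$ and $\theta^*$ passed that measurement. Part 2 of Lemma 2 gives
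$$|\mu_{J_k}(\theta)-\mu_{J_k}|\le2\cdot\tfrac{20}{19}\cdot\tfrac\rho5\,\bar d_{J_k}\le\rho\bar d_{J_k}/2.$$

*Step 2: few entries of a list resist the rest.* Take any list of $m+1$ arms, with repetitions allowed. Call a position *essential* if its arm resists the other $m$ entries. By the second condition, at most one essential position holds an arm with $d_i\le w/2$.

Every other essential position holds an arm with $d_i\ge\Gamma_0:=\max\{\gamma,w/2\}$. So $d_i\in[\Gamma,2\Gamma)$ for some $\Gamma\in\{\Gamma_0,2\Gamma_0,4\Gamma_0,\dots\}\cap(0,1]$. Since $w>n^{-1/2}$, there are at most $L$ such values of $\Gamma$.

Fix one of them. Its arms satisfy $w/4\le\Gamma/2$ and $\bar d_i\le2\Gamma$. Together with the models supplied by the third condition, its essential positions therefore form a $(\Gamma,\rho)$-star at level $u$ centred at $\theta^*$. As $\Gamma\geq\gamma$, the list has at most $L(1+s(\theta^*,\gamma,\rho))$ essential positions in total.

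*Step 3: symmetry.* Let $J_0$ be a further independent draw from $p(\cdot\mid B)$. The confidence set only shrinks, so $B'\subseteq B$. Step 1, the exchangeability of $J_0,\dots,J_m$ and Step 2 give
$$\mathbb E\left[\mathbb 1_U\frac{p(B'\cap F)}{p(B)}\right]\le\mathbb P\big(J_0\text{ resists }(J_1,\dots,J_m)\big)\le\frac{L(1+s(\theta^*,\gamma,\rho))}{m+1}.$$
Use $m+1>16\rho^2\tau$ and take the infimum over $\rho$. ∎

**Lemma 4.** *Let $Y$ be the sum of the gaps of all pulls of arms in $F$ made during trials. Then*
$$\mathbb E[\mathbb 1_EY]\le c\,W\log(eN)\log^5n\,/\,\gamma.$$

*Proof.* We first count trials. There are at most $1+4\log n$ phases. Within a phase, $\tau$ returns to $1$ only when $p(B)$ halves, and a trial begins only if $p(B)\ge1/N$. So a phase contains at most $1+\log_2N$ sequences of doublings.

A trial of size $2\tau$ begins only after a completed trial of size $\tau$, which used at least $\tau$ pulls. Hence all sizes are at most $2n$, and each sequence has at most $L$ trials. The total number of trials is thus at most a deterministic $Q\le c\log(eN)\log^2n$.

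Let $V_q$ be the event that trial $q$ begins and all earlier measurements were valid. Write $\tau_q$, $B_q$ and $J_{q,k}$ for its size, active set and draws. Define
$$X_q=\mathbb 1_{V_q}\sum_{k=1}^{\tau_q}\frac{\tau_q}k\,\mathbb 1\{J_{q,k}\in F\}.$$
On $E$, part 1 of Lemma 2 shows that the $k$th measurement of this trial, if it concerns arm $i$, uses at most $800\beta\tau_q/(k\bar d_i^{\,2})$ pulls. For $i\in F$ we have $\Delta_i/\bar d_i^{\,2}\le1/\gamma$. Therefore
$$\mathbb 1_EY\le\frac{800\beta}\gamma\sum_{q\le Q}X_q.\tag{4}$$
Conditioning on the history before the draws,
$$\mathbb EX_q\le(1+\log2n)\ \mathbb E\big[\mathbb 1_{V_q}\,\tau_q\,p(F\mid B_q)\big].$$

The case $\tau_q=1$ contributes at most $1$ to the last expectation. Suppose instead that $V_q$ holds and $\tau_q>1$. Then trial $q-1$ belongs to the same phase, and both $V_{q-1}$ and its event $U_{q-1}$ from Lemma 3 hold. Moreover, $\tau_q=2\tau_{q-1}$ and $p(B_q)>p(B_{q-1})/2$. This case contributes at most
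$$4\,\mathbb E\left[\mathbb 1_{V_{q-1}}\mathbb 1_{U_{q-1}}\,\tau_{q-1}\frac{p(B'_{q-1}\cap F)}{p(B_{q-1})}\right]\le\frac{LW}4,$$
by Lemma 3. Since $W\ge16$, we get $\mathbb EX_q\le cW\log^2n$. Substituting in (4) proves the lemma. ∎

*Proof of Theorem 1.* The parameters of Section 3 satisfy (3). We split the regret into four parts.

- The event $E^c$ contributes at most $2$.
- Arms outside $F$ contribute at most $n\gamma\,\mathbb 1\{\gamma>\Delta_{\min}\}$.
- On $E$, pulls of arms in $F$ during trials are covered by Lemma 4.
- On $E$, the final arm has gap at most $n^{-1/2}$ by Lemma 1. It belongs to $F$ only if $\gamma\le n^{-1/2}$, and then it costs at most $\sqrt n\le1/\gamma$.

This proves the first bound. The other two follow from (2), with $\gamma=\mathfrak s\sqrt{\log(eK)\log^5n/n}$ and with $\gamma=\Delta_{\min}$. If the former value exceeds $1$, use $R_n\le n$. ∎

### A.2 Proof of Proposition 1

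For $x\in[K]$, define
$$\mu_j(\theta_x)=\begin{cases}0,&j<x,\\ 1-x/(4K),&j=x,\\ 1/4,&j>x.\end{cases}$$
Consider a $(\Gamma,\frac1{4\sqrt m})$-star of size $m\ge3$, and three of its arms $j_1<j_2<j_3$. By (S1), the models attached to $j_1$ and $j_3$ give arm $j_2$ the means $1/4$ and $0$. By (S3), $1/4\le\Gamma/(2\sqrt m)$. Hence $m\le4$.

Let $\theta^*=\theta_K$, so that every suboptimal arm has gap $3/4$. SAE starts with a round robin over all $K$ arms. It therefore pulls arm $K$ at most once in the first $n$ rounds.

SUCB pulls the least $x$ such that $\theta_x$ is in its confidence set. Suppose that only arms in $\{1,\dots,t-1\}$ were pulled before round $t$. The models $\theta_t,\dots,\theta_K$ agree on those arms, so the confidence set contains all of them or none. If it is nonempty, then $I_t\le t$. By induction, arm $K$ is not pulled before round $K$. ∎

### A.3 Proof of Proposition 2

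*The structure.* Let $M=\lceil\log_2K\rceil$ and $h=1/(2M)$. A model consists of an arm $x\in[K]$ and integers $z_j\in\{0,\dots,M\}$ for $j\ne x$, where $z_j$ is odd exactly when $j>x$. Its means are $\mu_x=1$ and $\mu_j=hz_j\le1/2$.

Take three arms $j_1<j_2<j_3$ of a $(\Gamma,\frac1{4\sqrt m})$-star of size $m$. The models attached to $j_1$ and $j_3$ give $z_{j_2}$ different parities. So $h\le1/(2\sqrt m)$, and $\mathfrak s\le M^2$.

*The prior.* Draw $x$ uniformly. Given $x$, draw the $z_j$ independently from the $\mathrm{Binomial}(M,1/2)$ law conditioned on the required parity.

*One pull reveals almost nothing.* This is a standard moment-matching calculation. Let $q_0$ and $q_1$ be the densities of the first reward of an even and an odd arm, and let $\varphi$ be the standard normal density. Then
$$q_0(y)-q_1(y)=2^{1-M}\sum_{z=0}^M(-1)^z\binom Mz\varphi(y-hz)=2^{1-M}\int_{[0,h]^M}\varphi^{(M)}\Big(y-\sum_lv_l\Big)\,dv.$$
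The $M$th Hermite polynomial has second moment $M!$ under $\varphi$, so $\|\varphi^{(M)}\|_1\le\sqrt{M!}$. Consequently,
$$\mathrm{TV}(q_0,q_1)\le2^{-M}h^M\sqrt{M!}\le1/K.$$

Let $C_t$ be the event that $I_1,\dots,I_t$ are distinct. Let $G_t$ be the event that both $I_{t'}=x$ and $C_{t'}$ hold for some $t'\le t$.

Compare the true run with a run of the same strategy on independent rewards of density $q_0$. The latter run is independent of $x$, so it pulls $x$ within $t$ rounds with probability at most $t/K$. In the true run, given $x$ and the past, the first reward of any other arm has density $q_0$ or $q_1$. We can thus couple the first $t$ rounds of the two runs to agree until a repetition or a pull of $x$, except with probability $t/K$. Hence
$$\mathbb P(G_t)\le2t/K.$$

*Thompson sampling rarely repeats an arm.* Given the history, $I_t$ has the same law as $x$. Therefore
$$\mathbb P(C_{t-1}\setminus C_t)=\mathbb P\big(C_{t-1},\ x\in\{I_1,\dots,I_{t-1}\}\big)\le\mathbb P(G_{t-1})\le\frac{2(t-1)}K.$$
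The probability that $x$ is ever pulled is at most
$$\mathbb P(G_n)+\mathbb P(C_n^c)\le(n^2+n)/K\le1/2.$$
Every other arm has gap at least $1/2$, so the Bayesian regret is at least $n/4$. ∎

We also verify the two claims about this structure made in Section 3.3. Each parity class contains two values at distance at least $M-2\ge M/2$. For a fixed $x$, this gives $2^{K-1}$ models that are pairwise $1/4$ apart. Both conditioned binomials have mean $M/2$, so averaging over $z$ gives the model with mean $1$ at $x$ and $1/4$ elsewhere.

## B Proof of Theorem 2

The next lemma is the bound on fractional domination in digraphs of Harutyunyan et al. (2018), stated for bandits.

**Lemma 5.** *If $\alpha_\eta<\infty$, then every finite arm set carries a distribution $p$ with*
$$p(\{i:\Delta_i(\theta)\le\eta\})\ge\frac1{2\alpha_\eta}\qquad\text{for all }\theta\in\Theta.$$

*Proof.* Only finitely many sets of $\eta$-optimal arms occur. By the minimax theorem, it suffices to find, for each finitely supported distribution $\nu$ on $\Theta$, an arm that is $\eta$-optimal with $\nu$-probability at least $1/(2\alpha_\eta)$.

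Choose an optimal arm for each model in the support of $\nu$. Join two models if the chosen arm of either one is $\eta$-optimal for the other. Independent sets of this graph have size at most $\alpha_\eta$.

By the theorem of Motzkin and Straus (1965), two independent draws from any distribution on a graph with independence number $a$ are equal or adjacent with probability at least $1/a$. By symmetry, the arm chosen for the first draw is $\eta$-optimal for the second with probability at least $1/(2\alpha_\eta)$. Some fixed arm does at least as well. ∎

Run RSAE with $w_{\min}=\varepsilon/4$, $\eta=\varepsilon/32$, $N=2\alpha_\eta$ and the distribution of Lemma 5. The hypothesis on $n$ ensures $w_{\min}\ge n^{-1/2}$, so (3) holds.

Take $\gamma=\varepsilon/2$. The definition of $\bar{\mathfrak s}_\gamma$ omits (S1), so the argument for (2) gives $W\le64\,\bar{\mathfrak s}_\gamma^{\,2}$. On $E$, the final arm has gap at most $\varepsilon/4$ and lies outside $F$. Lemma 4 yields
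$$R_n\le\frac{n\varepsilon}2+2+\frac{c\,\bar{\mathfrak s}_{\varepsilon/2}^{\,2}\log(2e\alpha_{\varepsilon/32})\log^5n}{\varepsilon}.$$
This is at most $n\varepsilon$ when the constant in the hypothesis is large enough. ∎

## C Proofs of Section 5

We use Pinsker's inequality and two other standard facts.

The first is the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). If $T_i$ is the number of pulls of arm $i$, the laws of the history under two Gaussian models satisfy
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})=\tfrac12\sum_i\mathbb E_\theta[T_i]\,(\mu_i(\theta)-\mu_i(\theta'))^2.\tag{5}$$
Suppose all means of a random model lie in an interval of length $\delta$. Comparing with the model whose means all equal the midpoint shows that the mutual information between the model and an $n$-round history is at most $n\delta^2/8$.

The second is Fano's inequality. If an event has probability $P$ under the joint law of two variables with mutual information $\mathcal I$, and probability at most $P_0<1$ under the product of their marginals, then
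$$P\le\frac{\mathcal I+\log2}{\log(1/P_0)}.\tag{6}$$

### C.1 Proof of Theorem 3

Put $t=\min\{n,\lfloor m/(17\Gamma^2)\rfloor+1\}$. Let $\mathbb P_0$ and $\mathbb P_k$ be the laws of the first $t$ actions and $t-1$ rewards under the centre and under $\theta_k$. By (5), (S2) and (S3),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le2\Gamma^2\,\mathbb E_0T_{i_k}(t-1)+\frac{(t-1)\Gamma^2}{32m}.$$
The average over $k$ is at most $\frac{65}{32}(t-1)\Gamma^2/m<1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Thus
$$\frac1m\sum_k\frac{\mathbb E_kT_{i_k}(t)}t\le\frac1m+\frac14\le\frac34.$$
By (1), some $\theta_k$ has regret at least $t\Gamma/16$. Finally, $t\ge\min\{n,m/(17\Gamma^2)\}$. By (S1), the models and arms of the star form a restriction, which gives the bound on $H_n(\Theta)$. ∎

### C.2 Proof of Corollary 1

Let $\gamma=17D\sqrt{\log(eK)\log^5n/n}$. If $\gamma>1$, the claim follows from $R_n\le n$.

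Otherwise, take a $(\Gamma,\frac1{4\sqrt m})$-star of size $m\ge2$ with $\Gamma\ge\gamma$, and put $t=\lfloor256D/\Gamma^2\rfloor+1$. Then
$$t\le n,\qquad t\le257D/\Gamma^2,\qquad t\Gamma/16>\sqrt{Dt}.$$
Theorem 3 at horizon $t$ forces $m/(272\Gamma)\le\sqrt{Dt}\le17D/\Gamma$. Hence $\mathfrak s_\gamma\le4624D$.

A star of a restriction is also a star of $\Theta$, so the same bound holds for every restriction. Apply Theorem 1 and (2). ∎

### C.3 Proof of Corollary 2

Assume that $n=n^*(\varepsilon)$ is finite. Take a $(\Gamma,\frac1{4\sqrt m})$-star of size $m\ge2$ with $\Gamma\ge17\varepsilon$, and use its arms as the arm set. Since $n\Gamma/16>\varepsilon n$, Theorem 3 gives $m\le272\,\Gamma\varepsilon n\le272\,\varepsilon n$. This proves the first inequality.

Next take $m\ge2$ arms and models as in the definition of $\alpha_{4\varepsilon}$. Use these arms as the arm set, and draw the index $k$ of the true model uniformly. Every pull of an arm other than $i_k$ costs more than $4\varepsilon$. A strategy with regret at most $\varepsilon n$ therefore has $\mathbb P(I_t=i_k)\ge3/4$ for some $t$. Inequality (6), with $\mathcal I\le n/8$ and $P_0=1/m$, gives
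$$\log m\le\tfrac43\left(\tfrac n8+\log2\right)\le1+\tfrac n6.$$

The last claim follows by inserting both inequalities into Theorem 2 at accuracy $128\varepsilon$, using $\bar{\mathfrak s}_{64\varepsilon}\le\bar{\mathfrak s}_{17\varepsilon}$. ∎

### C.4 Proof of Theorem 4

The structure consists of $g$ binary searches with weak feedback, only one of which leads to a good arm. Put
$$\Delta=g\sqrt{\frac{\log Z}{8n}}\le1,\qquad\delta=\frac\Delta{\sqrt g}.$$
The arms are the pairs $(a,j)\in[g]\times[Z]$. For $x\in[Z]^g$, the auxiliary model $\theta_x$ gives arm $(a,j)$ the mean $\delta\,\mathbb 1\{j>x_a\}$. The model $\theta_{x,a}$ is the same, except that arm $(a,x_a)$ has mean $\Delta$. Let $\Theta=\{\theta_{x,a}:x\in[Z]^g,\ a\in[g]\}$.

*The star number.* Suppose there is a $(\Gamma,\frac1{4\sqrt m})$-star of size $m>2g$. By (S2), $\Gamma\le2\Delta$. Three of its arms have the form $(a,j_1),(a,j_2),(a,j_3)$ with $j_1<j_2<j_3$. The models attached to the outer two give the middle arm the means $\delta$ and $0$. By (S3), $\delta\le\Delta/\sqrt m$, so $m\le g$. This contradiction shows that $\mathfrak s\le2g$.

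*Most searches remain unfinished.* Draw $x$ and $a$ uniformly and independently. First run the strategy on $\theta_x$, and let $\mathcal H$ be its history. The coordinates of $x$ are independent, so
$$\frac1g\sum_{a'=1}^g\mathcal I(x_{a'};\mathcal H)\le\frac{\mathcal I(x;\mathcal H)}g\le\frac{n\delta^2}{8g}=\frac{\log Z}{64}.$$
Put $r=\lfloor1/(4\Delta^2)\rfloor+1$, and let $S$ be the set of arms pulled at least $r$ times. Since $g^2\le Z^{1/4}$ and $\frac12\log Z\le Z^{1/4}$,
$$|S|\le4n\Delta^2=\tfrac12g^2\log Z\le\sqrt Z.$$
Apply (6) to each coordinate with $P_0=Z^{-1/2}$, and average. As $Z\ge256$,
$$\mathbb P\big((a,x_a)\in S\big)\le\frac1{32}+\frac{2\log2}{\log Z}\le\frac9{32}.$$

*Inserting the good arm.* Now run the strategy on $\theta_{x,a}$. The event $(a,x_a)\in S$ is determined by the strategy's randomness, the reward sequences of the other arms, and the first $r-1$ rewards of arm $(a,x_a)$. By Pinsker's inequality, its probability changes by at most $\Delta\sqrt{r-1}/2\le1/4$.

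Hence, with probability at least $15/32$, the optimal arm is pulled at most
$$r-1\le\frac{2n}{g^2\log Z}\le\frac n2$$
times. Every other arm has gap at least $\Delta-\delta\ge\Delta/4$. The regret averaged over $x$ and $a$ is therefore at least
$$\frac{15}{32}\cdot\frac n2\cdot\frac\Delta4\ge\frac{g\sqrt{n\log Z}}{50}.$$
Finally, $\log K\le\frac98\log Z$, so this is $\Omega(\mathfrak s\sqrt{n\log K})$. ∎
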